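# The size of the fast closure of *k* conditional independence statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast closure of a set of conditional independence statements consists of the maximal triples of its graphoid closure, a triple and its transpose being counted once. For two statements it is known to have at most eleven elements, however many variables are involved. We determine how this maximum grows with the number $k$ of statements: it is $2^{\Theta(3^k/\sqrt k)}$. If the intersection property is left out, it is $2^{\Theta(2^k)}$. If the graphoid closure has an acyclic directed graph as a perfect map, the maximum is exactly $2^{2^k-1}-1$, and the maximal triples are given by an explicit formula. The upper bounds come from reading the graphoid properties as the connectives of a four-valued logic.

**Key words:** Conditional independence, Graphoids, Fast closure, Dominant triples, Many-valued logic, Perfect map.

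## 1 Introduction

The closure $\bar J$ of a set $J$ of independence statements is usually too large to be listed. Studený [17, 18] proposed, for semi-graphoids, to keep only its dominant triples. Baioletti, Busanello and Vantaggi [1, 2] developed the corresponding object for graphoids, the *fast closure* $J_*$. In [1] they use it to build independence maps, in time linear in $|J_*|$, and to search for perfect maps (see also [4]). The cost of these procedures therefore depends on the size of $J_*$.

Their closure algorithm rests on the fact that the fast closure of two triples has at most eleven elements, whatever the number of variables [1, 2]. The dominant triples generated by two statements under the semi-graphoid properties had been listed in [17]. For larger sets there are experiments [3], other concise representations [8, 9, 16], and exponential lower bounds on the length of derivations [13]. We know of no earlier answer to the following question: *what replaces the number eleven when there are $k$ triples?*

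The generalized inference rules never distinguish two variables that occupy the same position in every triple of $J$. This gives the bound $4^{4^k}$. We show that the largest size of the fast closure of $k$ triples, over all finite sets of variables, is

- $2^{\Theta(2^k)}$ under the semi-graphoid properties (Theorem 2);
- $2^{\Theta(3^k/\sqrt k)}$ under the graphoid properties (Theorem 3);
- exactly $2^{2^k-1}-1$ under the graphoid properties, among the sets $J$ whose closure has an acyclic directed graph (DAG) as a perfect map (Theorem 4).

In Section 3 we regard a triple as an assignment of four truth values to the variables, so that derivations become propositional formulas. Section 4 counts these formulas up to equivalence. The main work is the matching lower bound for graphoids in Section 5, where we must prevent distinct formulas from being absorbed by a common stronger statement. Section 6 deals with perfect maps.

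## 2 Graphoids and fast closure

Let $S$ be a finite set of variables. A *triple* $\theta=(A,B,C)$ consists of disjoint subsets of $S$ and stands for the independence of $A$ and $B$ given $C$. We put $X=A\cup B\cup C$ and $\theta^T=(B,A,C)$. The sets belonging to $\theta_i$ are written $A_i,B_i,C_i,X_i$. A triple is *trivial* if $A$ or $B$ is empty, and $S^{(3)}$ is the set of nontrivial triples.

A set $\mathcal I\subseteq S^{(3)}$ is a *graphoid* if it is closed under the following rules.

- G1 (Symmetry): $(A,B,C)$ yields $(B,A,C)$.
- G2 (Decomposition): $(A,B\cup B',C)$ yields $(A,B,C)$.
- G3 (Weak union): $(A,B\cup B',C)$ yields $(A,B,B'\cup C)$.
- G4 (Contraction): $(A,B,B'\cup C)$ and $(A,B',C)$ yield $(A,B\cup B',C)$.
- G5 (Intersection): $(A,B,B'\cup C)$ and $(A,B',B\cup C)$ yield $(A,B\cup B',C)$.

It is a *semi-graphoid* if it is closed under G1–G4. If all trivial triples are added to $\mathcal I$, its rules remain valid with empty components allowed. We say that a triple *holds* in $\mathcal I$ if it is trivial or belongs to $\mathcal I$.

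The *dominance* order is
$$\theta_1\preceq\theta_2\iff A_1\subseteq A_2,\quad B_1\subseteq B_2,\quad C_2\subseteq C_1\subseteq X_2 .$$
Up to transposition, this is the generalized inclusion of [1]. By G1–G3, if $\theta_2$ holds in a semi-graphoid and $\theta_1\preceq\theta_2$, then $\theta_1$ holds too.

For $J\subseteq S^{(3)}$, let $\bar J$ be the least graphoid containing $J$. The *fast closure* $J_*$ is the set of maximal triples of $\bar J$, with $\theta$ and $\theta^T$ identified.

**Definition 1.** *For $k\ge1$, let $g(k)$ be the supremum of $|J_*|$ over all finite $S$ and all $J\subseteq S^{(3)}$ with $|J|\le k$. Let $g_s(k)$ be defined in the same way from the semi-graphoid closure. Let $g_p(k)$ be the supremum of $|J_*|$ over those $J$, with $|J|\le k$, for which $\bar J$ has a DAG as a perfect map.*

## 3 Inference rules as connectives

Let $L=\{1,0,c,o\}$. We identify a triple with the map $\theta:S\to L$ that takes the value $1$ on $A$, $0$ on $B$, $c$ on $C$, and $o$ outside $X$. We order $L$ by putting each of $c,o$ below each of $0,1$, with no other strict relations. Dominance is then the pointwise order.

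Let $\neg$ exchange $0$ and $1$ and fix $c$ and $o$, so that $\neg\theta=\theta^T$. We define two partial conjunctions. The row gives the left operand, and a dash means "undefined".

$$
\begin{array}{c|cccc}\wedge&1&0&c&o\\\hline 1&1&0&c&o\\0&0&0&0&0\\c&c&0&c&-\\o&o&o&-&o\end{array}
\qquad\qquad
\begin{array}{c|cccc}\wedge_s&1&0&c&o\\\hline 1&1&0&c&o\\0&0&0&c&0\\c&c&0&c&-\\o&o&o&-&o\end{array}
$$

The tables differ only at $(0,c)$. Both operations act pointwise on triples, and the conjunction of $\theta_1,\theta_2$ is defined exactly when $C_1\subseteq X_2$ and $C_2\subseteq X_1$.

As operations on triples, these are variants of the generalized rules of [18] and [2]. The tables reveal the following structure.

- On $\{0,1,o\}$, both are McCarthy's sequential conjunction [14], evaluated from left to right.
- On $\{0,1,c\}$, $\wedge_s$ is McCarthy's conjunction evaluated from right to left, while $\wedge$ is Kleene's strong conjunction [11].

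Four-valued logics that mix connectives of these kinds have been studied for other purposes [5].

A *formula* $\tau$ is built from $x_1,\dots,x_k$ by $\neg$ and $\wedge$. An *s-formula* uses $\wedge_s$ in place of $\wedge$. Its value $\tau(w)$ at a word $w\in L^k$ is defined if all the operations involved are defined. On each of the alphabets $\{0,1\}$, $\{0,1,c\}$ and $\{0,1,o\}$, the value is always defined and lies in the same alphabet.

**Lemma 1.** *Let $\tau$ be a formula or an s-formula, let $\tau(w)$ be defined, and let $w\preceq w'$.*

*(i) $\tau(w')$ is defined and $\tau(w)\preceq\tau(w')$.*

*(ii) If $\tau(w)=o$ and $w'$ retains every letter $o$ of $w$, then $\tau(w')=o$. The same is true with $c$ in place of $o$.*

*Proof.* The tables show that the operations are monotone. The undefined pairs $(c,o)$ and $(o,c)$ are minimal in $L^2$. Hence (i) follows by induction on $\tau$. In particular, subformulas with value $0$ or $1$ keep their values.

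For (ii) we again use induction, and only conjunctions need attention. A defined conjunction has value $o$ exactly when its left operand is $o$ or its operands are $(1,o)$. Both situations persist. If a conjunction has value $c$, its operands lie in $\{0,1,c\}$, and neither of them changes. □

### 3.1 Closure through formulas

Let $J=\{\theta_1,\dots,\theta_k\}$, repetitions being allowed. The *word* of a variable $s$ is $w(s)=\theta_1(s)\cdots\theta_k(s)$. If $\tau(w(s))$ is defined for every $s\in S$, we call the triple $\tau(J):s\mapsto\tau(w(s))$ the *value of $\tau$ on $J$*.

The next theorem recasts the completeness results of [2, 18] in this language. We include the short proof.

**Theorem 1.** *A nontrivial triple belongs to $\bar J$ if and only if it is dominated by the value of a formula on $J$. The same holds for the semi-graphoid closure and s-formulas.*

*Proof.* Let $\theta_1,\theta_2$ be any two triples that hold in a semi-graphoid $\mathcal I$, with $C_1\subseteq X_2$ and $C_2\subseteq X_1$. Put
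$$A=A_1\cap A_2,\qquad C=C_2\cup(C_1\cap A_2),\qquad B'=B_2\cap X_1,\qquad B''=B_1\setminus(B_2\cup C_2),$$
and $B=B'\cup B''$. The table gives $\theta_1\wedge_s\theta_2=(A,B,C)$. We have $(A,B',C)\preceq\theta_2$. Since $C_1\subseteq B'\cup C\subseteq X_1$, we also have $(A,B'',B'\cup C)\preceq\theta_1$. By G4, $(A,B,C)$ holds.

Now let $D=B_1\cap C_2$, so that $\theta_1\wedge\theta_2=(A,B\cup D,C\setminus D)$. We have $(A,D,B\cup(C\setminus D))\preceq\theta_1$. If $\mathcal I$ is a graphoid, G5 applied to this triple and $(A,B,C)$ shows that $\theta_1\wedge\theta_2$ holds. This proves the "if" parts.

Conversely, the set of triples dominated by values contains $J$ and is closed under G1–G3. By the tables, the conclusion of G4 is the conjunction of its premises, in the order listed, for both $\wedge$ and $\wedge_s$. The conclusion of G5 is the conjunction $\wedge$ of its premises. By Lemma 1(i), if the premises are dominated by two values, then the conjunction of these values is defined and dominates the conclusion. □

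In particular, every maximal triple is itself a value.

*Example 1.* In [1, Example 3], $\theta_1=(\{1,2,3\},\{4,5,6,7\},\{8,9\})$ and $\theta_2=(\{1,4\},\{2,5,8\},\{6,9\})$. The words of the variables $1,\dots,9$ are
$$11,\quad 10,\quad 1o,\quad 01,\quad 00,\quad 0c,\quad 0o,\quad c0,\quad cc .$$
Hence $\theta_1\wedge\theta_2=(\{1\},\{2,4,5,6,7,8\},\{9\})$, while $\theta_1\wedge_s\theta_2=(\{1\},\{2,4,5,7,8\},\{6,9\})$.

*Example 2.* Let $S=\{0,1\}^k$ and $w(s)=s$. Negation and conjunction generate all Boolean functions, so every triple $(A,S\setminus A,\emptyset)$ is a value. Thus both closures equal $S^{(3)}$, and the DAG without arcs is a perfect map. The maximal triples correspond to the $2^{2^k-1}-1$ partitions of $S$ into two nonempty parts.

## 4 Upper bounds

For a formula or s-formula $\tau$, let $\tau^o$ and $\tau^c$ be the functions it defines on $\{0,1,o\}^k$ and on $\{0,1,c\}^k$.

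**Proposition 1.** *Whenever $\tau(w)$ is defined, it is determined by $w$, $\tau^o$ and $\tau^c$.*

*Proof.* Obtain $w'$ from $w$ by replacing each $c$ with $1$, and $w''$ by replacing each $o$ with $1$. By Lemma 1, $\tau(w)=o$ if and only if $\tau^o(w')=o$. By the same lemma, if $\tau(w)\ne o$ then $\tau(w)=\tau^c(w'')$. □

It is therefore enough to count the two restrictions.

**Proposition 2.** *There are at most $18^{2^{k-1}}$ functions $\tau^o$. The same bound holds for the functions $\tau^c$ of s-formulas. For formulas, the number of functions $\tau^c$ is at most $2^{2^k+2\cdot3^k/\sqrt k}$.*

*Proof.* The function $\tau^o$ is computed by evaluating $\tau$ from left to right. A right operand is skipped when the left one is $0$, and the computation stops with output $o$ as soon as a letter $o$ is read. So $\tau^o$ is described by a binary decision tree with leaves labelled $0$ and $1$, and we may assume that no branch reads a position twice.

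The number $D_k$ of such trees satisfies $D_0=2$ and $D_k=2+kD_{k-1}^2$. For $k\ge2$ we have $2(k+2)\le D_{k-1}^2$, and hence
$$(k+2)D_k\le\big((k+1)D_{k-1}\big)^2 .$$
Since $3D_1=18$, it follows that $D_k\le18^{2^{k-1}}$. For s-formulas the same argument, from right to left, applies to $\tau^c$.

For formulas, $\tau^c$ is monotone. It is therefore determined by its restriction to $\{0,1\}^k$, for which there are $2^{2^k}$ choices, and by the down-set on which it equals $c$. (Such Kleene functions are enumerated in [6]. A direct estimate suffices here.)

Partition $\{0,1,c\}^k$ according to the set of positions of the letter $0$. For each $i$ there are $\binom ki$ classes isomorphic to the Boolean lattice of dimension $i$. By Hansel's theorem [10], that lattice has at most $3^{\binom{i}{\lfloor i/2\rfloor}}$ down-sets. Thus $\{0,1,c\}^k$ has at most $3^\sigma$ down-sets, where
$$\sigma=\sum_i\binom ki\binom i{\lfloor i/2\rfloor}\le\sum_i\binom ki\frac{2^i}{\sqrt{i+1}}\le\Big(3^k\sum_i\binom ki\frac{2^i}{i+1}\Big)^{1/2}\le3^k\sqrt{\frac3{2(k+1)}} .$$
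The middle inequality is Cauchy–Schwarz. Finally, $\sqrt{3/2}\,\log_23<2$. □

Theorem 1, Propositions 1 and 2, and Example 2 settle the case of semi-graphoids.

**Theorem 2.** *For every $k\ge1$, $\;2^{2^k-1}-1\le g_s(k)\le18^{2^k}$.*

For graphoids we obtain the following bound.

**Corollary 1.** *For every $k\ge1$, $\;\log_2g(k)\le2\cdot3^k/\sqrt k+2^{k+2}$. The fast closure of $k$ triples on $n$ variables can be computed in time $n\cdot2^{O(3^k/\sqrt k)}$.*

*Proof.* Let $R$ be the number of distinct values of formulas on $J$. Since $1+\frac12\log_218<4$, Propositions 1 and 2 give the stated bound for $\log_2R$, and $|J_*|\le R$. To compute $J_*$, apply $\neg$ and $\wedge$ until no new value appears, and keep the maximal nontrivial values. This takes time $n\cdot R^{O(1)}$. □

## 5 A large fast closure

Our aim is to produce many pairs of variables $u_t,v_t$ such that $u_t$ is independent of $v_r$, given all other variables, exactly when $t\ne r$. Different subsets of the indices will then give different maximal triples.

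For disjoint $A,B,D\subseteq S$ we write
$$[A,B;D]=\big(A,\;B,\;S\setminus(A\cup B\cup D)\big),$$
so that $D$ is the set of variables left out. Braces around singletons are omitted.

Given a graphoid $\mathcal I$, let $\Gamma$ be the undirected graph on $S$ in which $a\ne b$ are adjacent if $[a,b;\emptyset]\notin\mathcal I$. Repeated use of G1 and G5 gives the well-known property [15]
$$\text{if no edge of }\Gamma\text{ joins }A\text{ to }B,\text{ then }[A,B;\emptyset]\text{ holds in }\mathcal I.\tag{1}$$

**Lemma 2.** *Let $[A,B;D]\in\mathcal I$, and let $a\in A$ and $b\in B$ be adjacent in $\Gamma$. Then some connected component of the subgraph induced on $D$ contains both a neighbour of $a$ and a neighbour of $b$.*

*Proof.* Suppose not. Let $D_1$ be the union of the components containing a neighbour of $a$, let $D_2=D\setminus D_1$, and let $R=S\setminus(D\cup\{a,b\})$. By weak union, $(a,b,R)$ holds.

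No edge joins $D_1\cup a$ to $D_2$, so (1) and decomposition give $(a,D_2,R\cup b)$. Contraction and weak union then give $(a,b,R\cup D_2)$.

No edge joins $b$ to $D_1$, so (1) gives $(b,D_1,R\cup D_2\cup a)$. Contraction and weak union now give $(b,a,R\cup D)$. This contradicts the adjacency of $a$ and $b$. □

### 5.1 The construction

We write subcubes of a Boolean cube as words in $0,1,*$, where $*$ marks a free coordinate. The *weight* $|x|$ of a point is its number of ones. A subcube $t$ has a unique point $t^-$ of least weight and a unique point $t^+$ of greatest weight. A subcube containing both of these points contains $t$.

The indices $t$ will be subcubes of a fixed dimension, recognized by their two extreme points. Subcubes stretched between two prescribed weights are familiar from the lower bound of order $3^m/m$ on the number of prime implicants [7]. To gain a further factor $\sqrt m$, we use many pairs of weights at once and link the two weights of each pair by auxiliary variables.

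Fix integers $1\le d<m$ with $d\equiv1\pmod3$. Define:

- $T$, the set of $d$-dimensional subcubes $t$ of $\{0,1\}^m$ with $|t^-|\equiv1\pmod 3$;
- $\Lambda=\{j:1\le j\le m-d,\ j\equiv1\pmod3\}$;
- $b_j=1^j\,0^{m-d-j}\,{*}^d$ for $j\in\Lambda$, which are pairwise disjoint subcubes with $|b_j^-|=j$ and $|b_j^+|=j+d$;
- $E_i$, for $0\le i\le m$, the set of subcubes all of whose points have weight $i$ or $i+1$.

The members of $E_i$ are points and edges, and their intersection graph is connected.

Each variable carries a subcube of $\{0,1\}^{m+2}$ as its *label*. Distinct variables may have equal labels. The set $S$ is the disjoint union of the following families.

1. $U=\{u_t:t\in T\}$ and $V=\{v_t:t\in T\}$. Both $u_t$ and $v_t$ have label $t\,00$.
2. $Z^-=\{z_x:|x|\equiv1\}$ and $Z^+=\{z_x:|x|\equiv2\}$, where $x\in\{0,1\}^m$ and congruences are modulo 3. The label of $z_x$ is $x\,0{*}$.
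3. $H^-=\bigcup_{j\in\Lambda}H_j^-$, where $H_j^-$ has one variable for each of the labels
$$e\,01\ \ (e\in E_{j-1}),\qquad b_j^-\,{*}1,\qquad b_j\,1{*},\qquad b_j^+\,{*}0,\qquad e\,00\ \ (e\in E_{j+d}).$$
4. $H^+=\bigcup_{j\in\Lambda}H_j^+$, where $H_j^+$ is a copy of $H_j^-$ with $0$ and $1$ exchanged in the last coordinate.

Two variables *meet* if their labels intersect. The relation of meeting connects each $H_j^\pm$, since consecutive items in the list above meet.

Call the last two coordinates of a point its *floor*. The table describes the first $m$ coordinates of the points covered by the labels of $H_j^\pm$.

| | floor $00$ | floor $01$ | floors $10$, $11$ |
|---|---|---|---|
| $H_j^-$ | weights $j+d,\ j+d+1$ | weights $j-1,\ j$ | points of $b_j$ |
| $H_j^+$ | weights $j-1,\ j$ | weights $j+d,\ j+d+1$ | points of $b_j$ |

It follows that, for $j\ne j'$, no member of $H_j^-$ meets a member of $H_{j'}^-$, and likewise for $H^+$. Note also that
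$$(j-1,\ j,\ j+d,\ j+d+1)\equiv(0,1,2,0)\pmod 3.\tag{2}$$

The set $J$ has at most $m+6$ triples. For $1\le i\le m+2$, the *coordinate triple* $\kappa_i$ puts a variable in its first, second or third component according as the $i$-th letter of the label is $1$, $0$ or $*$. (A trivial $\kappa_i$ is discarded.) The other four triples are
$$\eta_1=[U,Z^-;H^-],\qquad\eta_2=[U,Z^+;H^+],\qquad\eta_3=[U,V;Z^-],\qquad\eta_4=[U,V;Z^+].$$
From now on $\Gamma$ is the graph of $\bar J$.

### 5.2 The edges between $U$ and $V$

**Proposition 3.** *If $u_t$ and $v_r$ are adjacent in $\Gamma$, then $t=r$.*

*Proof.* Two variables that do not meet lie on opposite sides of some $\kappa_i$. Since $\kappa_i$ leaves no variable out, weak union shows that they are not adjacent. Consequently $\Gamma$ has no edges inside $Z^-$ or inside $Z^+$, and each component of the subgraph on $H^\pm$ lies in a single $H_j^\pm$.

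Suppose that $u_t$ is adjacent to $z_x\in Z^-$. Then $x\in t$. By Lemma 2 for $\eta_1$, some $H_j^-$ has a member meeting $z_x$ and a member meeting $u_t$. The first meeting is on floor $00$ or $01$, so the table and (2) give $|x|=j$. The second is on floor $00$, so $|t^+|\ge j+d$, that is, $|t^-|\ge j$. Hence $x=t^-$.

Suppose that $u_t$ is adjacent to $z_x\in Z^+$. Again $x\in t$. The same argument with $\eta_2$ gives some $j$ with $|x|=j+d$ and $|t^-|\le j$. Thus $|t^+|\le|x|$, and $x=t^+$.

Now let $u_t$ and $v_r$ be adjacent. By Lemma 2 for $\eta_3$ and $\eta_4$, they have a common neighbour in $Z^-$ and a common neighbour in $Z^+$. These must be $z_{t^-}$ and $z_{t^+}$. Therefore $r$ contains $t^-$ and $t^+$, and so it contains $t$. The dimensions are equal, so $r=t$. □

For the converse we use Gaussian distributions. The independence model of a regular Gaussian distribution is a graphoid. If $\Omega$ is its inverse covariance matrix, then $[A,B;D]$ holds exactly when
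$$\Omega_{AB}=\Omega_{AD}\,(\Omega_{DD})^{-1}\,\Omega_{DB},\tag{3}$$
the right side being zero for $D=\emptyset$ (see [12]).

**Proposition 4.** *For every $t\in T$ there is a regular Gaussian distribution that satisfies $J$ but not $[u_t,v_t;\emptyset]$. Hence $u_t$ and $v_t$ are adjacent in $\Gamma$.*

*Proof.* Write $u=u_t$, $v=v_t$, $z^\pm=z_{t^\pm}$ and $j=|t^-|$. The member of $H_j^-$ labelled $t^+00$ meets $u$, and the one labelled $t^-01$ meets $z^-$. So there is a simple path $\rho^-$ from $u$ to $z^-$ whose consecutive variables meet and whose interior is a nonempty subset of $H_j^-$. The members of $H_j^+$ labelled $t^-00$ and $t^+01$ give a similar path $\rho^+$ from $u$ to $z^+$.

We define a symmetric matrix $\Omega$ with unit diagonal. Put a small number $\varepsilon>0$ on the edges of $\rho^-$ and $\rho^+$, and put zero in all other off-diagonal entries that involve $H^-\cup H^+$. Let
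$$\delta^\pm=\Omega_{uH^\pm}\,(\Omega_{H^\pm H^\pm})^{-1}\,\Omega_{H^\pm z^\pm}.$$
If $\rho^\pm$ has $\ell$ interior vertices, then $\Omega_{H^\pm H^\pm}$ is the identity apart from a tridiagonal block of order $\ell$. The cofactor formula gives
$$|\delta^\pm|=\varepsilon^{\ell+1}/\det\Omega_{H^\pm H^\pm}.$$
So $\delta^\pm$ is nonzero and tends to zero with $\varepsilon$. Now put
$$\Omega_{uz^-}=\Omega_{vz^+}=\delta^-,\qquad\Omega_{uz^+}=\Omega_{vz^-}=\delta^+,\qquad\Omega_{uv}=\delta^-\delta^+,$$
and let all remaining entries be zero. For small $\varepsilon$ the matrix is positive definite.

Every nonzero off-diagonal entry joins two variables that meet, so all $\kappa_i$ hold. For $\eta_1$, each side of (3) has a single nonzero entry, namely $\delta^-$ in position $(u,z^-)$. The same is true for $\eta_2$, with $\delta^+$ in position $(u,z^+)$. For $\eta_3$ and $\eta_4$, the matrix $\Omega_{DD}$ is the identity, and each side has the single nonzero entry $\delta^-\delta^+$ in position $(u,v)$.

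Thus the distribution satisfies $J$, and hence $\bar J$. It violates $[u,v;\emptyset]$ because $\Omega_{uv}\ne0$. □

**Theorem 3.** *As $k\to\infty$,*
$$\Big(\frac1{1458\sqrt\pi}-o(1)\Big)\frac{3^k}{\sqrt k}\;\le\;\log_2g(k)\;\le\;\big(2+o(1)\big)\frac{3^k}{\sqrt k}.$$

*Proof.* The upper bound is Corollary 1. For each nonempty proper subset $W$ of $T$, Proposition 3 and (1) show that
$$\theta_W=\big[\{u_t:t\in W\},\ \{v_t:t\in T\setminus W\};\ \emptyset\big]\in\bar J .$$
If $t\in W\setminus W'$, a triple dominating both $\theta_W$ and $\theta_{W'}$ also dominates $[u_t,v_t;\emptyset]$. By Proposition 4 it is not in $\bar J$. So $\bar J$ has at least $2^{|T|}-2$ maximal triples. Identifying transposes, we get $|J_*|\ge2^{|T|-1}-1$.

Take $m=k-6$ and $d\equiv1\pmod3$ with $|d-m/3|\le3/2$. At least $(2^{m-d}-2)/3$ binary words of length $m-d$ have weight congruent to 1 modulo 3. By Stirling's formula,
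$$|T|\ge\binom md\frac{2^{m-d}-2}3\sim\frac{3^m}{2\sqrt{\pi m}}\sim\frac{3^k}{1458\sqrt{\pi k}} .\qquad\square$$

The proof of the lower bound applies to every graphoid that contains $J$ and consists of Gaussian consequences of $J$. So the lower bound survives if G1–G5 are supplemented by any rules valid for all regular Gaussian distributions, such as composition.

## 6 Perfect maps

A DAG $G$ on $S$ *represents* $(A,B,C)$ if $C$ d-separates $A$ from $B$. Trivial triples are always represented. The DAG is a *perfect map* of $\bar J$ if the nontrivial triples it represents are exactly those of $\bar J$.

The *family* of a node consists of the node and its parents. A set is *ancestral* if it contains the families of its members. Its *moral graph* joins any two nodes that lie in one of these families.

By the moralization criterion [12], $G$ represents $(A,B,C)$ if and only if $C$ separates $A$ from $B$ in the moral graph of the least ancestral set containing $X$. We use two consequences.

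- (M1) If $X$ is ancestral, then $(A,B,C)$ is represented if and only if no node of $X$ has a family meeting both $A$ and $B$.
- (M2) Every represented triple is dominated by a represented triple whose set $X$ is ancestral.

For (M2), add to $A$ the nodes of the moral graph that can be reached from $A$ avoiding $C$, and add the remaining nodes outside $C$ to $B$.

We shall see that, when there is a perfect map, only the Boolean function computed by a formula matters. For a variable $s$, consider the subcube
$$Q(s)=\{x\in\{0,1\}^k:w(s)\preceq x\}.$$
A function $f:\{0,1\}^k\to\{0,1\}$ *ignores $o$ at $s$* if its restriction to $Q(s)$ does not depend on the positions where $w(s)$ has the letter $o$. Ignoring $c$ is defined in the same way. The function ignores both letters at $s$ exactly when it is constant on $Q(s)$.

**Definition 2.** *A Boolean function $f$ is* admissible *for $J$ if at every variable it ignores $o$ or ignores $c$. In that case the triple $\theta_f=(A_f,B_f,C_f)$ is given by*
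$$\theta_f(s)=\begin{cases}\text{the value of }f\text{ on }Q(s)&\text{if }f\text{ ignores both letters at }s,\\ c&\text{if }f\text{ ignores only }o\text{ at }s,\\ o&\text{if }f\text{ ignores only }c\text{ at }s.\end{cases}$$

The first clause is van Fraassen's rule of supervaluation [19].

**Proposition 5.** *Suppose that the formula $\tau$ has a value on $J$, and let $f$ be its restriction to $\{0,1\}^k$. Then $f$ is admissible and $\tau(J)\preceq\theta_f$.*

*Proof.* We use Lemma 1(i) throughout. If $\tau(w(s))\in\{0,1\}$, then $f$ has this value on all of $Q(s)$.

Suppose that $\tau(w(s))=c$. Replace the letters $c$ of $w(s)$ by arbitrary Boolean letters, obtaining $w'\in\{0,1,o\}^k$. Then $\tau(w')$ lies in $\{0,1,o\}$ and is above $c$, so it is Boolean. Hence $f$ is constant on the points above $w'$. Thus $f$ ignores $o$ at $s$, and $c\preceq\theta_f(s)$. The case $\tau(w(s))=o$ is symmetric. □

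**Proposition 6.** *If a DAG $G$ represents every triple of $J$, then it represents $\theta_f$ for every admissible $f$.*

*Proof.* Replacing the $\theta_i$ by dominating triples only turns some letters $c,o$ into Boolean ones. A function that ignored a letter at $s$ still ignores it. So $f$ remains admissible, and $\theta_f$ can only increase. By (M2) we may therefore assume that every $X_i$ is ancestral.

Adjacent nodes $s,y$ never lie on opposite sides of a represented triple, so
$$Q(s)\cap Q(y)\ne\emptyset.\tag{4}$$

The set $X_f$ consists of the nodes at which $f$ ignores $o$. We first show that it is ancestral. Suppose that $s\to y$, with $y\in X_f$ and $s\notin X_f$. On $Q(s)$, the function $f$ is nonconstant and depends only on the set $I$ of positions where $w(s)$ has $o$. Since the $X_i$ are ancestral, $w(y)$ also has $o$ at all positions of $I$.

Take a point of $Q(s)\cap Q(y)$ and vary its coordinates in $I$. The point stays in both subcubes, and $f$ takes both values. This contradicts the fact that $f$ ignores $o$ at $y$. So $X_f$ is ancestral.

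By (M1), it remains to exclude a node $y\in X_f$ whose family contains some $s\in A_f$ and some $s'\in B_f$. Suppose there is one. Let $\Delta$ be the set of positions where $w(s)$ and $w(s')$ have opposite Boolean letters.

For $i\in\Delta$, the family of $y$ meets both $A_i$ and $B_i$. By (M1), $y\notin X_i$, so $w(y)$ has $o$ at position $i$. At a position outside $\Delta$, no two of the words $w(s),w(s'),w(y)$ have opposite Boolean letters, by (4).

Hence there are points $x\in Q(s)\cap Q(y)$ and $x'\in Q(s')\cap Q(y)$ that agree outside $\Delta$. Since $f$ ignores $o$ at $y$, we have $f(x)=f(x')$. But $f(x)=1$ and $f(x')=0$, a contradiction. □

**Theorem 4.** *If $J$ has $k$ triples and $\bar J$ has a DAG as a perfect map, then $J_*$ consists of the maximal elements among the nontrivial triples $\theta_f$ with $f$ admissible. Moreover, for every $k\ge1$,*
$$g_p(k)=2^{2^k-1}-1 .$$

*Proof.* By Theorem 1 and Proposition 5, every triple of $\bar J$ is dominated by some $\theta_f$. By Proposition 6, every nontrivial $\theta_f$ belongs to $\bar J$. This proves the first assertion.

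The two constant functions give trivial triples, and $\theta_{\neg f}=\theta_f^T$. Thus $|J_*|\le(2^{2^k}-2)/2$. Example 2 attains this bound. □

*Example 3.* Since $g_p(2)=7$, a pair of triples whose fast closure has eight or more elements has no perfect map. The pair in Example 1 has one [1]. None of its words contains both $c$ and $o$, so every $f$ is admissible. Up to negation, the nonconstant functions are $x_1$, $x_2$, the four conjunctions of two literals, and the exclusive or. They give exactly the seven triples listed in [1]. For instance, the exclusive or gives $(\{2,4\},\{1,5\},\{6,8,9\})$.

## 7 Conclusions

The bound of eleven for two triples belongs to a sequence that grows as $2^{\Theta(3^k/\sqrt k)}$. The intersection property is responsible for this rate. It changes one entry in the table of the conjunction, and without it the growth is $2^{\Theta(2^k)}$. The models of Section 5 have $O(3^k)$ variables, so the size of the output shows that the running time in Corollary 1 is optimal up to the constant in the exponent. When the closure has a DAG as a perfect map, the fast closure can be written down from Boolean functions, without any derivation, and we have found its largest size exactly.

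The constants in the exponents of Theorems 2 and 3 remain open. In particular, we do not know whether $3^{-k}\sqrt k\,\log_2g(k)$ converges.
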